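# Distributed Quantization for Compressed Sensing at Fixed Sparsity: Limits over All Sensing Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study separate quantization of noisy compressed sensing (CS) measurements of jointly sparse Gaussian sources, when the sensing matrices are optimized together with the encoders and the decoder. The sparsity $K$ and the number of terminals are fixed, the source length $N$ tends to infinity, the columns have norm at most one, and the noise variance is proportional to $1/\ln N$. At sum rate $r\ln N$, the lower-bound of Shirazinia, Chatterjee and Skoglund allows the best unquantized mean square error (MSE) to be reached as soon as $r>K$. We construct a system that does so for identical sources. For non-identical sources, we prove that the optimal excess MSE has exact order $(\ln r)/r$ as $r\to\infty$. The leading constant is determined for $K=1$. For other $K$ it is determined up to an explicit factor that tends to one at low noise. The converse rests on a dimension-free inequality that limits the information in a quantizer index through the minimum MSE curve of the measured signal.

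## 1. Introduction

A sensor network must compress at each node and combine the results at a fusion center (FC). Distributed source coding describes the cost of this separation for long memoryless sources [3, 4]. Distributed CS [5] offers a further benefit when the sources share a sparse support: a coefficient that is too weak for any one sensor may be detected from all the measurements together. We ask how much of this benefit survives quantization.

For a single terminal, quantized CS has been studied through distortion-rate bounds [6], the trade-off between bit depth and number of measurements [7], and remote source coding with the support as side information [8].

For two terminals, Shirazinia *et al.* [1, 2] derived optimality conditions for vector quantizers (VQs). They bounded the end-to-end MSE by the larger of the unquantized MSE and a term that decays exponentially in the rate. Coluccia *et al.* [9] analyzed high-rate quantization of random measurements. In distributed statistics, Braverman *et al.* [10] proved order-wise communication lower-bounds for sparse estimation. Amiraz *et al.* gave schemes that work below the single-machine detection threshold [11], and conjectured that $O(K\log N)$ bits per machine are insufficient at low signal-to-noise ratio [12]. Related relay problems have been solved when the relays do not know the codebook [13, 14]. Closest in spirit to our converse is the theorem of Wu *et al.* [15] that no finite relay rate attains the unlimited-rate capacity of a Gaussian relay channel. Our bounds differ in holding uniformly over the matrices and their number of rows, with encoders that know the matrices.

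In this work, we use the model of [1] with $L\ge2$ terminals and columns of norm at most one. We keep $K$ and $L$ fixed, let $N\to\infty$, and take noise variance proportional to $1/\ln N$ and sum rate $r\ln N$. Our contributions are: *(1) An information inequality for arbitrary quantizers of a finitely valued signal in Gaussian noise. (2) For non-identical sources, a lower-bound of order $(\ln r)/r$ on the excess MSE at large $r$, valid for all matrices. (3) For the same sources, a proof that matrices which are asymptotically optimal without quantization stay a constant factor above that optimum at every finite $r$. (4) A design that matches the order in (2), and also the constant when $K=1$. (5) A design that asymptotically attains the bound of [1] for identical sources and $r>K$.*

## 2. Distributed MMSE Estimation and the Distortion Floor

In this section, we describe the sources and identify the best MSE without quantization. The support $\mathcal S$ is a uniformly random $K$-subset of $\{1,\dots,N\}$. For $l=1,\dots,L$,
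$$
\mathbf X_l=\mathbf\Theta+\mathbf Z_l,\qquad \mathbf Y_l=\mathbf\Phi_l\mathbf X_l+\mathbf W_l\in\mathbb R^M .
$$
The vectors $\mathbf\Theta$ and $\mathbf Z_l$ vanish outside $\mathcal S$. On $\mathcal S$ their entries are independent centered Gaussians, with variances $\rho/(1+\rho)$ and $1/(1+\rho)$, respectively. The correlation ratio $\rho=\infty$ means that the sources are identical. The noises $\mathbf W_l\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_M)$ are independent of each other and of the sources.

We write $n\triangleq\ln N$ and make the following assumptions throughout:

1. $K\ge1$, $L\ge2$, $\rho\in[0,\infty]$ and $s>0$ are fixed, and $N\to\infty$.
2. $\sigma^2=s/(2n)$.
3. Every column $\boldsymbol\phi_{l,j}$ of $\mathbf\Phi_l$ has norm at most one. The number of rows $M$ is arbitrary.

The signal-to-measurement noise ratio $K/(M\sigma^2)$ of [1] is then constant when $M$ is proportional to $\ln N$. This is the fixed-sparsity scaling of [17].

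List the support in random order as $J_1,\dots,J_K$, and write $(X_{1,J_k},\dots,X_{L,J_k})=\sqrt s\,\mathbf a_k$. The $\mathbf a_k$ are independent copies of a Gaussian vector $\mathbf a\in\mathbb R^L$. The distortion of the minimum MSE (MMSE) estimator is
$$
D_{cs}\triangleq\frac1{LK}\sum_l\mathbb E\big\|\mathbf X_l-\mathbb E[\mathbf X_l|\mathbf Y_1,\dots,\mathbf Y_L]\big\|^2 .
$$

**Proposition 1.** *The infimum of $D_{cs}$ over $M$ and the sensing matrices converges to*
$$
D_0\triangleq\frac sL\,\mathbb E\big[\|\mathbf a\|^2\,1\{\|\mathbf a\|<1\}\big].
$$

This is the familiar detection threshold for sparse signals, see, e.g., [17, 18]. We include a proof in Appendix B.

For $\rho<\infty$, the vector $\mathbf a$ has a positive, permutation-symmetric density $p$. We put $w(\mathbf a)\triangleq\frac sL\|\mathbf a\|^2p(\mathbf a)$. With $\mathbb S$ the unit sphere of $\mathbb R^L$ and $d\boldsymbol\omega$ its surface measure, define
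$$
C_K\triangleq\frac{L^2}{4}\int_{\mathbb S}\Big(\omega_1^4+2(K-1)\frac{D_0}{s}\,\omega_1^2\Big)w(\boldsymbol\omega)\,d\boldsymbol\omega. \tag{1}
$$
For bounded $h\ge0$ on $\mathbb S$, polar coordinates give
$$
\int_{\|\mathbf a\|^2<1+\epsilon h(\mathbf a/\|\mathbf a\|)}w(\mathbf a)\,d\mathbf a
=D_0+\frac\epsilon2\int_{\mathbb S}hw\,d\boldsymbol\omega+O(\epsilon^2), \tag{2}
$$
uniformly over functions $h$ with a common bound.

## 3. System Description

Terminal $l$ maps $\mathbf Y_l$ to an index $U_l$ that takes at most $e^{R_l}$ values. Rates are in nats per vector. The FC maps $(U_1,\dots,U_L)$ to estimates $\widehat{\mathbf X}_l$. All maps are measurable, may depend on all the matrices, and are otherwise unrestricted. The end-to-end MSE is
$$
D\triangleq\frac1{LK}\sum_l\mathbb E\|\mathbf X_l-\widehat{\mathbf X}_l\|^2 .
$$
Let $D_N^\star(r)$ be the infimum of $D$ over $M$, the matrices, the encoders and the decoder, subject to $R\triangleq\sum_lR_l\le rn$. We denote its lower and upper limits as $N\to\infty$ by $\underline D(r)$ and $\overline D(r)$.

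For $L=2$, Theorem 2 of [1] states that $D\ge\max\{D_q^{(lb)},D_{cs}\}$ at high rate. Its first term satisfies $D_q^{(lb)}\le N^{-(r-K)/K}$ when $R=rn$ and $r>K$. Minimized over the matrices, that bound therefore tends to $D_0$ for every $r>K$.

## 4. Distributed Quantizer Analysis

We first show that a quantizer can preserve the information in its input at moderate rate only if the MMSE of the underlying signal falls fast enough with the signal-to-noise ratio.

**Proposition 2.** *Let $\mathbf V\in\mathbb R^M$ take finitely many values. Let $\mathbf O_t=t\mathbf V+\mathbf B_t$, with $\mathbf B$ an independent standard Brownian motion, and let $e(t)=\mathbb E\|\mathbf V-\mathbb E[\mathbf V|\mathbf O_t]\|^2$. For every $u>0$, every finitely valued function $U$ of $\mathbf O_u$, and every integer $m\ge1$,*
$$
H(U)+m\,I(\mathbf V;\mathbf O_u|U)\ \ge\ \frac12\int_0^u\frac{m\,e(t)^2}{e(t)+(m-1)\big(e(t)-e(u)\big)}\,dt, \tag{3}
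$$
*where $0/0=0$.*

The proof is given in Appendix A. The right-hand side at $m=1$ is the I-MMSE integral of [19]. The proof combines independent posterior samples with the Itô computation of entropy familiar from stochastic localization [20]. Unlike bounds based on entropy power, such as [16], inequality (3) does not involve the dimension. This allows us to treat all matrices at once.

**Theorem 3.** *If $\rho<\infty$, then for every fixed $K$,*
$$
\liminf_{r\to\infty}\ \frac r{\ln r}\big(\underline D(r)-D_0\big)\ \ge\ C_1>0 .
$$

The proof is given in Appendix C. A terminal does not know how strong a coefficient is at the other terminals. To approach $D_0$, it must therefore deliver nearly the largest possible information at almost every amplitude below its own detection threshold. This forces $e(t)$ to be nearly flat, and (3) then forces a large rate.

The same conflict gives a stronger conclusion for matrices chosen to minimize $D_{cs}$.

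**Theorem 4.** *Let $\rho<\infty$, and take any sequence of sensing matrices with $D_{cs}\to D_0$. Every sequence of encoders and decoders with $R=O(\ln N)$ satisfies*
$$
\liminf_{N\to\infty}D\ \ge\ D_{loc}\triangleq\int_{[-1,1]^L}w(\mathbf a)\,d\mathbf a\ >\ D_0 .
$$

The proof is given in Appendix D. With such matrices, the FC loses every coefficient that is below the detection threshold of each individual terminal. For $L=2$ and $R=rn$ with $r>K$, this improves the bound of [1] by the factor $D_{loc}/D_0$.

## 5. Design of Sensing Matrices and Quantizers

We now give a design that matches Theorem 3 in order. For large $r$, set
$$
\mu\triangleq\frac{r-1}{L\ln(3\sqrt r)},\qquad M=\lfloor\mu n\rfloor ,
$$
and draw all columns independently and uniformly from the unit sphere of $\mathbb R^M$. Fix an $r^{-1/2}$-net of this sphere with at most $(3\sqrt r)^M$ points.

Encoder $l$ sends the net point $\hat{\mathbf y}_l$ nearest to $\mathbf Y_l/\|\mathbf Y_l\|$. The cosine $c_l$ between these two vectors is positive and satisfies $c_l^2\ge1-1/r$. The encoder also sends the gain $g_l$, which is $\min\{\|\mathbf Y_l\|/c_l,\,n\}$ rounded down to a multiple of $1/n$. The sum rate is at most $(r-1)n+O(\ln n)$.

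Let $\mathbf P_{l,T}$ be the projection onto the span of $\{\boldsymbol\phi_{l,j}:j\in T\}$. The FC chooses a set $\widehat T$ of at most $K$ indices that maximizes
$$
G(T)\triangleq-\frac M2\sum_l\ln\big(1-\|\mathbf P_{l,T}\hat{\mathbf y}_l\|^2\big)-\Big(1+\frac1r\Big)|T|\,n .
$$
It outputs $\widehat X_{l,j}=g_l\langle\boldsymbol\phi_{l,j},\hat{\mathbf y}_l\rangle$ for $j\in\widehat T$, and zero elsewhere.

**Theorem 5.** *If $\rho<\infty$, then for every fixed $K$,*
$$
\limsup_{r\to\infty}\ \frac r{\ln r}\big(\overline D(r)-D_0\big)\ \le\ C_K\ \le\ \big(1+2(K-1)\Pr\{\|\mathbf a\|<1\}\big)\,C_1 .
$$

The proof is given in Appendix E. For $K=1$, Theorems 3 and 5 show that both $\underline D(r)$ and $\overline D(r)$ equal
$$
D_0+(C_1+o(1))\frac{\ln r}{r}.
$$
For other $K$, the ratio $C_K/C_1$ is at most $2K-1$ and tends to one as $s\to0$. The design uses about $\frac12\ln r$ nats per measurement, and its encoders never consult the matrices.

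Identical sources behave differently, because the terminals can share out the task of locating each coefficient. The tags in the next construction are borrowed from coded compressed sensing [21].

**Proposition 6.** *If $\rho=\infty$ and $r>K$, then $\underline D(r)=\overline D(r)=D_0$.*

*Proof.* Let $j_1,\dots,j_L$ be the digits of $j-1$ in base $b=\lceil N^{1/L}\rceil$, and give $j$ the tag $j_0=j\bmod\lceil n\rceil$. Take $M=\lceil n\rceil b$, and let $\boldsymbol\phi_{l,j}$ be the standard basis vector with label $(j_0,j_l)$.

Each terminal reports up to $K$ entries of $\mathbf Y_l$ whose squares exceed $(1+n^{-1/2})s/L$. It sends their labels and their values, clipped to $[-n,n]$ and rounded toward zero in steps of $1/n$. The sum rate is $Kn+O(\ln n)$. For each tag reported exactly once by every terminal, the FC joins the digits and, if they form a valid index, outputs the reported values there.

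With probability tending to one, the support has distinct tags. The probability that a pure-noise entry exceeds the threshold is at most $2LMe^{-(n+\sqrt n)/L}\to0$. Hence the coefficients with $\|\mathbf a_k\|>1$ are estimated consistently, those with $\|\mathbf a_k\|<1$ are set to zero, and nothing else is output. The fourth moments of $\|\mathbf Y_l\|_\infty$ are bounded, so $D\to D_0$. The lower-bound in Proposition 1 gives the converse. ∎

## 6. Numerical Examples

We evaluate the constants for $L=2$ and $\rho=0$. In this case
$$
D_0=1-\Big(1+\frac s2\Big)e^{-s/2},\qquad C_1=\frac{3s^2}{16}e^{-s/2},\qquad \frac{C_K}{C_1}=1+\frac{8(K-1)D_0}{3s},
$$
and $D_{loc}=\Pr\{\chi_1^2<s\}\Pr\{\chi_3^2<s\}$. The table uses $K=2$, the sparsity in the experiments of [1].

| $s$ | $D_0$ | $D_{loc}/D_0$ | $C_1$ | $C_2/C_1$ |
|---|---|---|---|---|
| 0.25 | 0.00719 | 1.64 | 0.0103 | 1.08 |
| 1 | 0.0902 | 1.50 | 0.114 | 1.24 |
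| 4 | 0.594 | 1.19 | 0.406 | 1.40 |

Next, we let $s\to0$ with any fixed $K$, $L$ and $\rho<\infty$. Then $p(\mathbf a)/p(\mathbf 0)\to1$ uniformly on bounded sets. With $v_L$ the volume of the unit ball of $\mathbb R^L$, it follows that
$$
\frac{C_K}{D_0}\to\frac{3L}4,\qquad \frac{D_{loc}}{D_0}\to\frac{2^L(L+2)}{3v_L}.
$$
The second limit is $16/(3\pi)$, or 2.3 dB, for two terminals. It is $64/\pi^2$, or 8.1 dB, for four terminals, and it grows faster than exponentially in $L$.

## 7. Conclusions

At fixed sparsity and noise variance proportional to $1/\ln N$, the lower-bound of [1] is asymptotically attainable for identical sources once $r>K$. For non-identical sources, no choice of matrices makes the CS distortion and the quantization distortion minimal together, and the optimal excess MSE has order $(\ln r)/r$. We have not determined the exact constant for $K\ge2$, and our theorems do not cover sparsity that grows with $N$.

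## Appendix A. Proof of Proposition 2

Given the path $(\mathbf O_t)_{t\le u}$, draw $\mathbf V_1,\dots,\mathbf V_m$ independently from the posterior law of $\mathbf V$ given $\mathbf O_u$. Write $\Xi=(\mathbf V_1,\dots,\mathbf V_m)$. We have $H(\Xi|U)\le mH(\mathbf V|U)$ and $H(\Xi|\mathbf O_u)=mH(\mathbf V|\mathbf O_u)$. Therefore
$$
I(\Xi;\mathbf O_u)=I(\Xi;U)+I(\Xi;\mathbf O_u|U)\le H(U)+mI(\mathbf V;\mathbf O_u|U). \tag{4}
$$

The posterior given the path up to time $t$ depends only on $\mathbf y=\mathbf O_t$, and is proportional to $P(\mathbf v)e^{\langle\mathbf v,\mathbf y\rangle-t\|\mathbf v\|^2/2}$. Its mean $\bar{\mathbf v}(t,\mathbf y)$ satisfies
$$
\operatorname{div}_{\mathbf y}\bar{\mathbf v}=\operatorname{tr}\operatorname{Cov}(\mathbf V|\mathbf O_t=\mathbf y).
$$
The process $\mathbf O$ is Markov, with $d\mathbf O_t=\bar{\mathbf v}(t,\mathbf O_t)\,dt+d\widetilde{\mathbf B}_t$ for the innovation Brownian motion $\widetilde{\mathbf B}$.

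Let $f_\xi(t,\mathbf y)=\Pr\{\Xi=\xi|\mathbf O_t=\mathbf y\}$. At $t=u$ this is a product of $m$ posterior probabilities, and for $t<u$,
$$
f_\xi(t,\mathbf y)=\sum_{\mathbf v}\Pr\{\mathbf V=\mathbf v|\mathbf O_t=\mathbf y\}\ \mathbb E f_\xi\big(u,\mathbf y+(u-t)\mathbf v+\mathbf B_{u-t}\big).
$$
Thus $f_\xi$ is positive and smooth, and $\nabla\ln f_\xi$ is bounded. The process $f_\xi(t,\mathbf O_t)$ is a martingale with differential $\langle\nabla f_\xi,d\widetilde{\mathbf B}_t\rangle$. Itô's formula for $\sum_\xi f_\xi\ln f_\xi$ gives
$$
I(\Xi;\mathbf O_u)=\frac12\int_0^u\mathbb E\|\mathbf G_t\|^2dt,\qquad \mathbf G_t\triangleq\nabla\ln f_\Xi(t,\mathbf O_t). \tag{5}
$$

Put $\mathbf S_t=\sum_{i=1}^m(\mathbf V_i-\bar{\mathbf v}(t,\mathbf O_t))$. Differentiating $\sum_\xi f_\xi=1$ gives $\mathbb E[\mathbf G_t|\mathbf O_t]=\mathbf 0$. Taking the divergence of the identity $\sum_\xi f_\xi\sum_i\mathbf v_i=m\bar{\mathbf v}$ then gives
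$$
\mathbb E\langle\mathbf G_t,\mathbf S_t\rangle=m\,e(t).
$$
The samples are conditionally independent, and $\mathbb E\|\bar{\mathbf v}(u,\mathbf O_u)-\bar{\mathbf v}(t,\mathbf O_t)\|^2=e(t)-e(u)$. Hence
$$
\mathbb E\|\mathbf S_t\|^2=m\,e(t)+m(m-1)\big(e(t)-e(u)\big).
$$
By the Cauchy–Schwarz inequality, $\mathbb E\|\mathbf G_t\|^2$ is at least the integrand in (3). Combining (4) and (5) completes the proof. ∎

## Appendix B. Reduction to One Coefficient

A *list system* is defined as follows. An index $J$ is uniform on a set $\mathcal C\subseteq\{1,\dots,N\}$ of size $N^{1-o(1)}$, and is independent of $\mathbf a$. Terminal $l$ sees $\mathbf Y_l=\sqrt s\,a_l\boldsymbol\phi_{l,J}+\mathbf W_l$ and sends a function $U_l$ of it. We allow $U_l=\mathbf Y_l$. From the messages, the FC forms a list $\mathcal T$ of $\lceil n\rceil$ indices. With $P_e(\mathbf a)=\Pr\{J\notin\mathcal T|\mathbf a\}$, the *cost* of the system is $\frac sL\mathbb E[\|\mathbf a\|^2P_e(\mathbf a)]$.

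**Lemma 7.** *A quantized or unquantized system with MSE $D$ yields a list system with the same matrices and rates, with $\mathcal C=\{1,\dots,N\}$, and with cost at most $D+o(1)$.*

*Proof.* We may take the decoder to be the conditional mean, so that $\mathbb E\|\widehat{\mathbf X}\|^2\le LK$ for the stacked estimate. Let $\mathcal T$ contain the $\lceil n\rceil$ positions with the largest $\sum_l\widehat X_{l,j}^2$. At any other position this sum is at most $\|\widehat{\mathbf X}\|^2/n$. Expanding the squared error on the support and using symmetry in $k$,
$$
D\ge\frac sL\mathbb E\big[\|\mathbf a_1\|^2\,1\{J_1\notin\mathcal T\}\big]-O(n^{-1/2}).
$$
Replacing $J_1$ by a uniform index independent of $J_2,\dots,J_K$ changes the expectation by $O(1/N)$. Now fix $(J_k,\mathbf a_k)_{k\ge2}$ at values for which the conditional expectation is at most its average. These coefficients add a known vector to each measurement, which we absorb into the encoders. ∎

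We use the following standard change of measure, cf. [22]. Fix $\mathbf a$ and $\epsilon>0$. Suppose that $\mathcal T$ is a possibly randomized function of an observation $O$, and let $Q$ be a probability law that dominates the laws $P_{O|J}$. Then
$$
\Pr\Big\{J\in\mathcal T,\ \ln\frac{dP_{O|J}}{dQ}(O)\le(1-\epsilon)n\Big\}\le\frac{\lceil n\rceil N^{1-\epsilon}}{|\mathcal C|}\to0 . \tag{6}
$$
Indeed, $P_{O|J}\le N^{1-\epsilon}Q$ on this event, and a list independent of $J$ contains $J$ with probability at most $\lceil n\rceil/|\mathcal C|$.

*Proof of Proposition 1.* Given $J$ and $\mathbf a$, the log-likelihood ratio of $\mathbf Y_l$ against pure noise is Gaussian, with mean at most $a_l^2n$ and variance at most $2a_l^2n$. By (6), every list system satisfies
$$
P_e(\mathbf a)\to1\quad\text{for }\|\mathbf a\|<1. \tag{7}
$$
Lemma 7 now gives $\liminf D_{cs}\ge D_0$ for all matrices. In the other direction, $\inf D_{cs}\le D_N^\star(r)$ for every $r$, and the constructions of Section 5 apply. ∎

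For a list system, let $\mathbf O_{l,t}=t\sqrt{2n}\,\boldsymbol\phi_{l,J}+\mathbf B_{l,t}$, with independent Brownian motions. Given $a_l\ne0$, we identify $a_l\mathbf Y_l/\sigma$ with $\mathbf O_{l,a_l^2}$. Define
$$
i_l(t)=\frac{I(J;\mathbf O_{l,t})}n,\qquad q_l(t)=1-i_l'(t),\qquad \delta_l(a)=a^2-\frac{I(J;U_l|a_l=a)}n .
$$
The I-MMSE identity [19] states that $i_l'=e/(2n)$, where $e$ is the MMSE of $\mathbf V=\sqrt{2n}\,\boldsymbol\phi_{l,J}$. Hence $q_l$ is nondecreasing with values in $[0,1]$. It follows that $i_l(u)\le u$, and that $0\le I(\mathbf V;\mathbf O_{l,a^2}|U_l)\le n\delta_l(a)$ at amplitude $a_l=a$. For a quantized system, Proposition 2 therefore gives
$$
\frac{R_l}n+m\,\delta_l(a)\ \ge\ \int_0^{u}\frac{m\,(1-q_l(t))^2}{1+m\,(q_l(u)-q_l(t))}\,dt,\qquad u=a^2. \tag{8}
$$

**Lemma 8.** *Let $\rho<\infty$ and $0<\zeta<1$. There is a constant $c=c(\zeta,L,s,\rho)$ such that list systems of cost at most $D_0+x+o(1)$ satisfy*
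$$
\limsup_{N\to\infty}\int_0^{1-\zeta}\delta_l(\sqrt u)\,du\le cx\qquad\text{for every } l.
$$

*Proof.* Take $l=1$. By (7),
$$
\int_{\|\mathbf a\|>1}wP_e\,d\mathbf a\le x+o(1).
$$
Given $a_1$, let $\imath$ be the information density of $(J,U_1)$, and put $\Delta=a_1^2-\imath/n$. The law of $\Delta$ depends on $a_1$ only, and its mean is $\delta_1(a_1)$.

Apply (6) with $O=(U_1,\mathbf Y_2,\dots,\mathbf Y_L)$. As $Q$, use the law of $U_1$ given $a_1$, together with independent pure noise at the other terminals. Uniformly over bounded $\mathbf a$, this gives
$$
P_e(\mathbf a)\ge\Pr\{\Delta>z+2\epsilon\}-o(1),\qquad z\triangleq\|\mathbf a\|^2-1 .
$$
Integrate over the region $0<a_1<\sqrt{1-\zeta}$, $0<z<1$. There $w$ is bounded below. For fixed $a_1$, Lebesgue measure on $(a_2,\dots,a_L)$ induces a density in $z$ proportional to $(1-a_1^2+z)^{(L-3)/2}$, which is also bounded below. Thus
$$
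\int_0^{\sqrt{1-\zeta}}\!\!\int_0^1\Pr\{\Delta>z+2\epsilon\}\,dz\,da_1\le c'x+o(1).
$$
Since $\Pr\{\imath<-y\}\le e^{-y}$, we have $\mathbb E(\Delta-1)_+\le1/n$. The inner integral is therefore at least $\delta_1(a_1)-2\epsilon-1/n$. Let $N\to\infty$ and then $\epsilon\to0$, and use $du\le2\,da_1$. ∎

## Appendix C. Proof of Theorem 3

Put $\epsilon_r=(\ln r)/r$ and $x=\underline D(r)-D_0\ge0$. We need only consider those $r$ for which $x\le C_1\epsilon_r$. Fix such an $r$ and a number $\zeta\in(0,1/4)$. Along a subsequence of $N$, choose systems with $D\to D_0+x$ and $R_l/(rn)\to\gamma_l$, where $\sum_l\gamma_l\le1$. Apply Lemma 7.

*Step 1: restriction to a homogeneous set of columns.* Let $Q_{l,t}$ be the law of $\mathbf O_{l,t}$ when $J$ is uniform on all $N$ indices, and put
$$
d_{l,t}(j)=\frac1n\mathrm{KL}\big(P_{\mathbf O_{l,t}|J=j}\,\|\,Q_{l,t}\big)\in[0,1].
$$
Let $g=\lceil\sqrt n\rceil$. Classify the indices $j$ by the values $\lfloor g\,d_{l,t}(j)\rfloor$, for all $l$ and all $t\in\{1/g,2/g,\dots,2\}$. There are at most $F=(g+1)^{2gL}=N^{o(1)}$ classes. Those of size below $N/(nF)$ have total probability at most $1/n$. Hence some class $\mathcal C$ of size $N^{1-o(1)}$ has conditional cost at most $D_0+x+o(1)$. From now on $J$ is uniform on $\mathcal C$, and $i_l,q_l,\delta_l,P_e$ refer to this list system.

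The average of $n\,d_{l,t}(j)$ over $\mathcal C$ equals $n\,i_l(t)$ plus the divergence from $Q_{l,t}$ of the output law of the class. That divergence is at most $\ln(N/|\mathcal C|)=o(n)$. Therefore $d_{l,t}(j)\le i_l(t)+o(1)$, uniformly over $j\in\mathcal C$ and the grid.

The log-likelihood ratio of $P_{\mathbf O_{l,t}|J=j}$ against $Q_{l,t}$ has gradient $\sqrt{2n}\,\boldsymbol\phi_{l,j}$ minus a posterior mean. The norm of this gradient is at most $2\sqrt{2n}$. By the Gaussian Poincaré inequality, the log-likelihood ratio has variance at most $16n$ given $J=j$.

Given $\mathbf a$ with $\|\mathbf a\|^2\le2$, round each $a_l^2$ up to a grid point $t_l$. The list is a randomized function of $(\mathbf O_{l,t_l})_l$, and $i_l(t_l)\le i_l(a_l^2)+1/g$. Applying (6) with $Q=\prod_lQ_{l,t_l}$, we obtain
$$
\limsup_N\sum_li_l(a_l^2)<1\quad\Longrightarrow\quad P_e(\mathbf a)\to1. \tag{9}
$$

*Step 2: the MMSE must decrease.* Let $\beta\in[2\zeta,1-\zeta]$. We claim that
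$$
q_l(\beta)>\bar q\triangleq\frac{(\beta-\zeta)\,\epsilon_r}{\gamma_l+\zeta} \tag{10}
$$
for all such $\beta$, once $r$ exceeds a constant depending only on $\zeta,L,s,\rho$, and $N$ is large.

Suppose not. For $0\le y\le\zeta$,
$$
\int_\zeta^\beta\big(q_l(u)-q_l(u-y)\big)\,du\le y\,q_l(\beta)\le y\bar q .
$$
Take $m=\lceil\epsilon_r^{-2}\rceil$ and average (8) over $u\in[\zeta,\beta]$, with $a=\sqrt u$. By Lemma 8, the averaged left-hand side is at most $\gamma_lr+O(r/\ln r)$ for large $N$.

On the right-hand side, substitute $t=u-y$, keep only $y\le\zeta$, and apply Jensen's inequality to the average over $u$. The result is at least
$$
(1-\bar q)^2\int_0^\zeta\frac{m\,dy}{1+my\epsilon_r/(\gamma_l+\zeta)}
=(1-\bar q)^2\,\frac{\gamma_l+\zeta}{\epsilon_r}\,\ln\Big(1+\frac{m\zeta\epsilon_r}{\gamma_l+\zeta}\Big).
$$
Since $m\epsilon_r\ge r/\ln r$, this is at least $(1-o(1))(\gamma_l+\zeta)r$ as $r\to\infty$, uniformly in $\beta$ and $\gamma_l$. The two estimates contradict each other, which proves (10).

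*Step 3: the missed region.* As $q_l$ is nonnegative and nondecreasing, (10) implies
$$
q_l(t)\ge\frac{\epsilon_r(t-2\zeta)_+}{\gamma_l+\zeta},\qquad 0\le t\le1.
$$
Let $\mathbf a=\tau\boldsymbol\omega$, with $\tau\ge1$ and $\boldsymbol\omega\in\mathbb S$. Integrating $q_l$ up to $\omega_l^2\le a_l^2$ gives
$$
\sum_li_l(a_l^2)\le\tau^2-\epsilon_rh(\boldsymbol\omega),\qquad h(\boldsymbol\omega)\triangleq\sum_l\frac{(\omega_l^2-2\zeta)_+^2}{2(\gamma_l+\zeta)} .
$$
For large $r$ we have $\epsilon_rh\le1$. By (7) and (9), $P_e\to1$ throughout the region $\|\mathbf a\|^2<1+\epsilon_rh(\mathbf a/\|\mathbf a\|)$.

Now use Fatou's lemma, (2), the permutation symmetry of $w$, and the inequality $\sum_l(\gamma_l+\zeta)^{-1}\ge L^2/(1+L\zeta)$. We obtain
$$
x\ge\frac{L^2\epsilon_r}{4(1+L\zeta)}\int_{\mathbb S}(\omega_1^2-2\zeta)_+^2\,w\,d\boldsymbol\omega-O(\epsilon_r^2).
$$
Divide by $\epsilon_r$, let $r\to\infty$, and then let $\zeta\to0$. ∎

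## Appendix D. Proof of Theorem 4

Apply Lemma 7 once to the unquantized MMSE estimator and once to the quantized system. Both list systems have $\mathcal C=\{1,\dots,N\}$ and the same matrices, so they have the same functions $q_l$.

In the unquantized list system, $\delta_l(\sqrt u)=\int_0^uq_l(t)\,dt$. Lemma 8 with $x=0$, together with the monotonicity of $q_l$, shows that $q_l(u)\to0$ for every $u<1$.

In the quantized list system, fix $0<|a|<1$ and $m$. The right-hand side of (8) tends to $ma^2$. Hence
$$
\limsup_N\frac{I(J;U_l|a_l=a)}n\le\frac1m\limsup_N\frac Rn .
$$
Since $m$ is arbitrary, $I(J;U_l|a_l=a)=o(n)$.

The messages are independent given $J$ and $\mathbf a$. For almost every fixed $\mathbf a\in[-1,1]^L$, Fano's inequality for lists therefore gives
$$
(1-P_e(\mathbf a))\ln\frac N{\lceil n\rceil}\le\ln2+\sum_lI(J;U_l|a_l)=o(n).
$$
Thus $P_e\to1$ almost everywhere on the cube, and Fatou's lemma completes the proof. ∎

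## Appendix E. Proof of Theorem 5

We bound the MSE averaged over the matrices, so that some fixed matrices do at least as well. In Steps 1 and 2, we fix $r$, the support and the amplitudes, and let $N\to\infty$.

*Step 1: true columns.* For $T\subseteq\mathcal S$, put $u_l(T)=\sum_{k:J_k\in T}a_{k,l}^2$. In probability, the $K$ true columns at each terminal become orthonormal, and
$$
\|\mathbf Y_l\|^2\to s\big(u_l(\mathcal S)+\mu/2\big),\qquad \langle\boldsymbol\phi_{l,J_k},\mathbf Y_l\rangle\to\sqrt s\,a_{k,l}.
$$
Given $\mathbf Y_l$, rotational invariance shows that the component of $\boldsymbol\phi_{l,J_k}$ orthogonal to $\mathbf Y_l$ has a uniformly distributed direction. Since $\hat{\mathbf y}_l$ depends only on $\mathbf Y_l$,
$$
\langle\boldsymbol\phi_{l,J_k},\hat{\mathbf y}_l\rangle=\frac{c_l\,a_{k,l}}{\sqrt{u_l(\mathcal S)+\mu/2}}+o_P(1).
$$
Consequently, every selected true coefficient is estimated consistently. Moreover, for $T\subseteq\mathcal S$,
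$$
1-\|\mathbf P_{l,T}\hat{\mathbf y}_l\|^2=\frac{\mu/2+u_l(\mathcal S)-c_l^2u_l(T)}{\mu/2+u_l(\mathcal S)}+o_P(1). \tag{11}
$$

*Step 2: false columns.* Let $T$ contain $f\ge1$ indices outside $\mathcal S$. Their columns are independent of the measurements and of the true columns. By rotational invariance, the ratios
$$
\frac{1-\|\mathbf P_{l,T}\hat{\mathbf y}_l\|^2}{1-\|\mathbf P_{l,T\cap\mathcal S}\hat{\mathbf y}_l\|^2},\qquad l=1,\dots,L,
$$
are independent $\mathrm{Beta}\big((M-|T|)/2,\,f/2\big)$ variables. For fixed $\theta\in(0,1)$, their moments of order $-\theta M/2$ converge to $(1-\theta)^{-f/2}$. Markov's inequality gives
$$
\Pr\{G(T)\ge G(T\cap\mathcal S)\}=O\big(N^{-\theta(1+1/r)f}\big).
$$
Choose $\theta$ with $\theta(1+1/r)>1$. There are $O(N^f)$ such sets, so $\widehat T\subseteq\mathcal S$ with probability tending to one.

Suppose now that $J_k\notin\widehat T$. Then $G(\widehat T\cup\{J_k\})\le G(\widehat T)$. Put
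$$
z_l=c_l^2a_{k,l}^2,\qquad y_l=u_l(\mathcal S)-c_l^2\,u_l(\widehat T\cup\{J_k\})\ge0 .
$$
By (11), adding $J_k$ increases the $l$-th logarithmic term of $G/n$, up to $o_P(1)$, by
$$
\int_{y_l}^{y_l+z_l}\frac{dt}{1+2t/\mu}\ \ge\ z_l-\frac{z_l^2+2z_ly_l}{\mu}.
$$
With probability tending to one, every missed coefficient therefore satisfies
$$
\Big(1-\frac1r\Big)\|\mathbf a_k\|^2\le1+\frac2r+\frac1\mu\sum_l\big(a_{k,l}^4+2a_{k,l}^2\,y_l\big), \tag{12}
$$
where $y_l\le u_l\big(\mathcal S\setminus(\widehat T\cup\{J_k\})\big)+u_l(\mathcal S)/r$.

*Step 3: the missed energy.* The outputs obey $|\widehat X_{l,j}|\le2\|\mathbf Y_l\|$, and $\mathbb E\|\mathbf Y_l\|^4$ is bounded in $N$. The squared errors are thus uniformly integrable. As $N\to\infty$, only the energy of the missed coefficients contributes to $D$.

Now let $r$ be large. The event $\max_k\|\mathbf a_k\|^2>\ln^2r$ contributes $o(1/r)$. Outside this event, (12) first shows that every missed coefficient has $\|\mathbf a_k\|^2\le1+r^{-1/2}$. Substituting this back into (12), and using $\mu/r\to0$, we find that coefficient 1 is missed only if
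$$
\|\mathbf a_1\|^2\le1+\frac1\mu\Big(\sum_l\big(\omega_l^4+2\omega_l^2E_l\big)+o(1)\Big).
$$
Here $\boldsymbol\omega=\mathbf a_1/\|\mathbf a_1\|$, the $o(1)$ term is uniform as $r\to\infty$, and
$$
E_l=\sum_{k\ge2}a_{k,l}^2\,1\{\|\mathbf a_k\|^2\le1+r^{-1/2}\}.
$$
The $E_l$ are bounded and independent of $\mathbf a_1$, and $\mathbb E E_l\to(K-1)D_0/s$. Apply (2) conditionally on them. Since $1/(2\mu)\sim L\ln r/(4r)$, the result is
$$
\overline D(r)\le D_0+(C_K+o(1))\frac{\ln r}r .
$$

Finally, $\sum_l\omega_l^4\ge1/L$ and permutation symmetry give $\int_{\mathbb S}\omega_1^2w\le L\int_{\mathbb S}\omega_1^4w$. Also, $LD_0/s\le\Pr\{\|\mathbf a\|<1\}$. Inserting both in (1) gives the stated bound on $C_K$. ∎
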